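# Second Derivatives and the Limits of Best-Effort Tie-Breaking in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy of a robust Markov decision process (RMDP) is *optimal robust best-effort* (ORBE) if it maximizes the worst-case return and no policy strictly dominates it. Abate et al. (2026) propose to find one by comparing values and first derivatives at two transition functions. We show that this can return a dominated policy, and we determine what such a tie-breaker needs. Let the uncertainty set be convex, $s$-rectangular and of dimension $d$, and let the test points be chosen without reference to the known transition probabilities. Then $d-1$ points can fail even with full gradients, whereas values at $d+1$ suitable points always suffice. At a single interior point, derivatives of order exactly two are needed. The upper bounds follow from a rigidity theorem: a policy that dominates another, and agrees with it to second order at one interior point, has the same return everywhere. This gives a deterministic polynomial-time algorithm for $(s,a)$-rectangular rational polytopes. Without convexity, finding an ORBE policy is NP-hard, even if all policies are optimal robust and only one state offers a choice. Without rectangularity, it is at least as hard as symbolic determinant identity testing, again when all policies are optimal robust.

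## 1 Introduction

*Robust Markov decision processes* (RMDPs) model sequential decisions whose transition probabilities are only known to lie in an *uncertainty set* (Iyengar 2005; Wiesemann, Kuhn, and Rustem 2013). When this set is *rectangular*, meaning that it factors over the states, dynamic programming finds a policy with the best worst-case return.

**Best-effort policies.** Many policies can share that return, and some of them may be needlessly bad outside the worst case. Abate et al. (2026) therefore ask for an optimal robust policy that is also undominated, which they call ORBE. Their algorithm breaks ties by values and directional derivatives at a worst-case and a best-case transition function. They conclude that ORBE policies cost little more than optimal robust ones.

**How much must a tie-breaker see?** Dominance concerns the whole uncertainty set, while a tie-breaker inspects a few points. For objectives that are linear in the uncertainty, one interior point is enough (Iancu and Trichakis 2014). The return of a policy, however, is a rational function whose degree grows with the number of states. It is not evident that any bounded order of derivatives can detect strict dominance. Table 1 gives the answer.

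| Uncertainty set | Prescribed test points | Order needed |
|---|---|---|
| Convex, $s$-rectangular, no uncertain state on a cycle | one interior point | $0$ |
| Convex, $(s,a)$-rectangular, optimal robust policies form a product set | one interior point | exactly $1$ |
| Convex, $s$-rectangular | one interior point | exactly $2$ |
| Intervals | a given worst case and best case | $\Omega(\lvert S\rvert)$ |
| Convex, non-rectangular | one interior point | $\Omega(\lvert S\rvert)$ |

*Table 1: The order of derivatives needed to guarantee an ORBE policy. Here $S$ is the state space.*

**Contributions.**

- We give a five-state counterexample to the algorithm and the completeness theorem of Abate et al. (Sect. 3).
- We prove the bounds in Table 1. For convex $s$-rectangular sets of dimension $d\ge2$, we also show that rules using values and gradients need at least $d$ prescribed points, and that $d+1$ suffice (Sects. 4 and 5).
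- We obtain a correct algorithm, which runs in deterministic polynomial time for $(s,a)$-rectangular rational polytopes (Sect. 5.3).
- We prove computational lower bounds, valid for all algorithms, when convexity or rectangularity is dropped (Sect. 6).

Related work is discussed in Sect. 7.

## 2 Preliminaries

We write $\Delta_X$ for the distributions on a finite set $X$. A polynomial is *multi-affine* if it has degree at most one in each variable. Interiors and derivatives are always taken relative to the affine hull of the uncertainty set.

### 2.1 Robust Markov Decision Processes

An RMDP has a finite state set $S$, an initial distribution $s_I$, finite action sets $A(s)$, rewards $R(s,a)\ge0$, and a discount factor $\gamma\in(0,1)$. Its uncertainty set $\mathcal P$ is a nonempty compact set of transition functions. We call $P(s,a)\in\Delta_S$ a *row* and write $P_s$ for the rows at $s$.

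The set $\mathcal P$ is *$s$-rectangular* if $\mathcal P=\prod_s\mathcal P_s$, and *$(s,a)$-rectangular* if it is a product over the rows. An *interval MDP* is $(s,a)$-rectangular with an interval for each probability. A state is *uncertain* if $\mathcal P_s$ is not a singleton.

**Assumption 1.** Unless stated otherwise, $\mathcal P$ is convex and $s$-rectangular. Its dimension is $d$.

Policies are stationary and randomized, and $\Pi$ is the set of all policies. A policy $\pi$ induces a transition matrix $P^\pi$ and a reward vector $R^\pi$. Its value and return are
$$V^\pi_P=(I-\gamma P^\pi)^{-1}R^\pi,\qquad \rho^\pi_P=\langle s_I,V^\pi_P\rangle .$$
The *optimal robust* policies form the nonempty compact set $\Pi^\star=\arg\max_\pi\min_P\rho^\pi_P$.

We use the following facts from Wiesemann, Kuhn, and Rustem (2013). For each $\pi$, a single $P$ minimizes $V^\pi_P$ at all states, and the minimum is the unique fixed point of
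$$(\mathcal T^\pi V)(s)=\min_{P_s\in\mathcal P_s}\big[R^\pi(s)+\gamma\langle P^\pi(s),V\rangle\big].$$
The optimal robust value $V^\star$ is the unique fixed point of $\max_\pi\mathcal T^\pi$. Let $K^\star_s\subseteq\Delta_{A(s)}$ be the set of maximizers at $s$ in this equation. If $s_I$ has full support, it follows that $\Pi^\star=\prod_sK^\star_s$.

### 2.2 Best-Effort Policies

Following Abate et al. (2026), $\pi'$ *dominates* $\pi$ if $\rho^{\pi'}_P\ge\rho^\pi_P$ for all $P\in\mathcal P$. It does so *strictly* if one of these inequalities is strict. A policy is *best-effort* if no policy strictly dominates it, and *ORBE* if it also lies in $\Pi^\star$. Any policy that dominates a member of $\Pi^\star$ belongs to $\Pi^\star$.

In all our constructions, $\gamma=1/2$. Unless specified, a state has one action and reward zero. Unassigned probability goes to an absorbing state $\bot$.

## 3 Tie-Breaking Rules

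### 3.1 Tests and Rules

**Definition 1 (Rule).** A *test of order $k$ at $P$* scores each policy $\pi$ by a fixed linear combination of derivatives at $P$, of orders $0,\dots,k$, of the maps $Q\mapsto V^\pi_Q(s)$, $s\in S$. A *rule* is a finite list of tests. It starts from $\Pi^\star$ and keeps the maximizers of each test in turn. It is *sound* on an RMDP if all surviving policies are ORBE.

Tests are continuous in $\pi$, so some policy always survives. Policies *agree to order $k$ at $P$* if no test of order $k$ at $P$ distinguishes them.

### 3.2 The Worst and Best Case Do Not Suffice

Theorem 3 of Abate et al. (Theorem 5 in an earlier version) asserts the soundness of a first-order rule at two points $P^{(1)},P^{(2)}$. It requires that, at every state, the line through the two points covers $\mathcal P_s$ or meets its interior. The rule compares returns, and then the derivative of each $V^\pi(s)$ as $P_s$ moves along this line. Their Algorithm 1 first maximizes the best-case return over $\Pi^\star$. It then applies this rule at a minimizer and a maximizer of the return of a remaining policy.

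**Example 1.** Take the states $s_0,s_1,s_2,g,\bot$ with the uniform initial distribution. State $g$ has reward $1$. State $s_2$ moves to $g$ with probability $y\in[0,1]$, and $s_1$ moves to $s_2$ with probability $x\in[0,1]$. At $s_0$, action $a$ moves to $s_1$, and action $b$ moves to $s_2$ with probability $1/2$. With $\beta=\pi(s_0,a)$,
$$V(s_2)=\frac y2,\qquad V(s_1)=\frac{xy}4,\qquad V(s_0)=\frac{y-\beta y(1-x)}8 .$$
Only $\beta=0$ is best-effort.

For every policy, the return is minimized exactly where $y=0$ and maximized exactly at $(x,y)=(1,1)$. All policies tie at these points. The derivative tests tie as well, because $s_0$ is not uncertain and the other values do not depend on $\beta$. Every run of the algorithm therefore keeps all policies and may return $\beta=1$. The points $(0,0)$ and $(1,1)$ satisfy the hypothesis of the theorem, so it fails too.

The existence of ORBE policies is unaffected. So are the criteria of Abate et al. that rest on a unique worst-case or best-case optimum.

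### 3.3 Problem Statement

Example 1 could be repaired by using full gradients or better points. We ask whether such repairs work in general.

**Problem 1.** How many prescribed points, and derivatives of what order, does a sound rule need?

**Remark 1.** Proofs not given in the main text are in Appendix A.

## 4 Representation of Returns

Our upper bounds use two properties of returns. The first is algebraic.

**Lemma 1.** For every policy, $\rho^\pi_P=N(P)/D(P)$, where $N$ and $D$ are polynomials that are affine in each $P_s$ separately, and $D>0$ on $\mathcal P$.

The second is probabilistic. At an interior point, every state that can ever influence the return is already visited with positive probability. This constrains the Taylor expansion.

**Lemma 2.** Let $P^{(0)}$ be an interior point of $\mathcal P$. For each $s$, let $u_s$ be a direction along $\mathcal P$, possibly zero, that changes only $P_s$. Let $f(x)$ be the return of a fixed policy at $P^{(0)}+\sum_sx_su_s$.

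1. If $\nabla f(0)=0$, then $f$ is constant.
2. If, for some state $t$, we have $\partial_sf(0)=\partial_s\partial_tf(0)=0$ for all $s\ne t$, then $f$ depends only on $x_t$.

The next lemma connects the two properties.

**Lemma 3.** Let $N,D,N',D'$ be real multi-affine polynomials in $x_1,\dots,x_m$ such that $D(0)D'(0)\ne0$ and
$$N'D-ND'=c\,x_1^2\cdots x_m^2,\qquad c\ne0 .$$
Let $f=N/D$ and suppose $\nabla f(0)\neq0$. Then, for some $t$, both $f$ and $\partial_tf$ are constant on the hyperplane $x_t=0$.

**Example 2.** The functions
$$f=\frac{x_1}{1-x_1x_2},\qquad f'=\frac{x_1(1-x_2)}{1-x_2-x_1x_2}$$
satisfy $N'D-ND'=x_1^2x_2^2$. Thus $f'\ge f$ near $0$, yet neither second derivatives at $0$ nor values on the axes separate them. Lemma 1 permits such a pair. Lemma 2 excludes it, since $\partial_2f(0)=\partial_1\partial_2f(0)=0$ although $f$ depends on $x_2$.

## 5 Bounds for Finding ORBE Policies

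### 5.1 Lower Bounds

**Theorem 1 (Too few points).** For every $d\ge2$, there are a family $\mathcal F_0$ of interval MDPs and a family $\mathcal F_1$ of convex $s$-rectangular RMDPs with the following properties.

1. Each member has $O(d)$ states and at most two actions per state. Its uncertainty set is an affine copy of $[0,1]^d$, and all its policies are optimal robust.
2. Members of one family differ only in rows that are known exactly.
3. For $k\in\{0,1\}$ and any $d-1$ points of $[0,1]^d$, some member of $\mathcal F_k$ has a strictly dominated policy, although all its policies agree to order $k$ at all these points.

Intuitively, the points lie on a level set of an affine function $z$. One policy can revisit the uncertain transitions, which makes its return convex in $z$. Another policy earns the tangent at that level.

By *prescribed* points we mean points chosen without inspecting the exactly known rows. They may depend on the rewards and on all uncertain rows. The theorem thus excludes any soundness guarantee for first-order rules at $d-1$ points that rests only on their position in $\mathcal P$. It makes no claim about random points.

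The next result shows why the upper bounds need an interior point and rectangularity.

**Proposition 1.** For every odd $k\ge3$, there are RMDPs with $2k+4$ states in which all policies are optimal robust, some policy is strictly dominated, and all policies agree to order $k-2$

1. at one common worst case and one common best case of an interval MDP; or
2. at the center of a two-dimensional convex non-rectangular uncertainty set.

### 5.2 Rigidity of Dominance

**Definition 2 (Frame).** A *frame* consists of interior points $P^{(0)}$ and $P^{(i)}=P^{(0)}+v_i$, $i=1,\dots,d$, where the $v_i$ are linearly independent and each changes the rows of only one state. If $\mathcal P$ is $(s,a)$-rectangular, each $v_i$ must change only one row.

By rectangularity, every interior point extends to a frame. Write $\mathcal L^\pi=\sum_i\partial^2_{v_i}\rho^\pi_{P^{(0)}}$ for the sum of the second derivatives of the return along the frame.

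**Theorem 2 (Rigidity).** Let $\mathcal P$ be convex and $s$-rectangular, fix a frame, and let $\pi'$ dominate $\pi$. The following are equivalent.

1. The two returns coincide on all of $\mathcal P$.
2. They coincide at $P^{(0)},\dots,P^{(d)}$.
3. They coincide at $P^{(0)}$, and $\mathcal L^{\pi'}=\mathcal L^\pi$.

*Proof.* Clearly (1) implies (2) and (3). Assume (2) or (3). Write the returns as $N/D$ and $N'/D'$ by Lemma 1, and put $E=N'D-ND'$. Then $E\ge0$ on $\mathcal P$ and $E(P^{(0)})=0$.

*Changing one state.* Let $u$ range over the directions that change only $P_s$. The polynomial $q_s(u)=E(P^{(0)}+u)$ has degree at most two and a local minimum of value zero at $u=0$. It is therefore a positive semidefinite quadratic form.

For a frame vector $v_i$ at $s$, the difference of the returns at $P^{(i)}$ is a positive multiple of $q_s(v_i)$. So is the second derivative of that difference along $v_i$ at $P^{(0)}$. Either hypothesis thus gives $q_s(v_i)=0$ for all these $v_i$. A semidefinite form that vanishes on a basis is zero. Hence $q_s=0$ for every $s$.

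*Changing several states.* Suppose $E(P)>0$ for some $P\in\mathcal P$. Split $P-P^{(0)}=\sum_su_s$ by states. Then $E(P^{(0)}+\sum_sx_su_s)$ is a nonzero polynomial in $x$. It is nonnegative near $0$ and has degree at most two in each variable.

Choose an inclusion-minimal $T\subseteq S$ such that this polynomial remains nonzero when the variables outside $T$ are set to zero, and set them to zero. The first step gives $|T|\ge2$.

By minimality, $E$ vanishes on $x_t=0$ for each $t\in T$. The points of this hyperplane near $0$ are local minima, so $\partial_tE$ vanishes on it too. Thus $x_t^2$ divides $E$, and the degree bound yields
$$E=c\prod_{t\in T}x_t^2,\qquad c\neq0 .$$

Let $f,f'$ be the two returns as functions of $(x_t)_{t\in T}$. Since $|T|\ge2$, they have the same value and the same first and second derivatives at $0$. If $\nabla f(0)=0$, both are constant by Lemma 2, contradicting $c\ne0$.

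Otherwise, Lemma 3 gives $t\in T$ with $\partial_sf(0)=\partial_s\partial_tf(0)=0$ for all $s\ne t$. The same equations hold for $f'$. By Lemma 2, $f'-f$ depends only on $x_t$. But it vanishes when another variable of $T$ is zero. So it vanishes identically, again contradicting $c\ne0$. ∎

**Theorem 3 (Sound rules).** Let $\mathcal P$ be convex and $s$-rectangular. For every frame and initial distribution, the following rules are sound.

1. Maximize $\rho^\pi_{P^{(0)}},\dots,\rho^\pi_{P^{(d)}}$ in turn.
2. Maximize $\rho^\pi_{P^{(0)}}$, and then $\mathcal L^\pi$.
3. If $\mathcal P$ is $(s,a)$-rectangular and $\Pi^\star$ is a product over the states: maximize $\rho^\pi_{P^{(0)}}$, and then $\partial_{v_1}\rho^\pi_{P^{(0)}},\dots,\partial_{v_d}\rho^\pi_{P^{(0)}}$ in turn.
4. If no uncertain state lies on a cycle of possible transitions: maximize $\rho^\pi_{P^{(0)}}$.

Together with Theorem 1 and Proposition 1, this establishes Table 1. It also determines the number of prescribed points up to one.

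### 5.3 Algorithm

The first rule needs no derivatives and can be run state by state.

> **Algorithm 1: Tie-breaking along a frame.**
>
> **Input:** an RMDP, a frame, and nonempty compact sets $K_s\subseteq\Delta_{A(s)}$.
>
> 1. For $i=0,\dots,d$:
>    - Solve the MDP with transition function $P^{(i)}$, allowing only the choices in $K_s$ at each state $s$.
>    - Replace each $K_s$ by the set of maximizers in the Bellman equation at $s$.
> 2. Return any $\pi\in\prod_sK_s$.

**Theorem 4 (Computing ORBE policies).**

1. If $\mathcal P$ is convex and $s$-rectangular and $s_I$ has full support, then Algorithm 1 with $K_s=K^\star_s$ returns an ORBE policy.
2. Let $\mathcal P$ be $(s,a)$-rectangular, with each row in a polytope given by inequalities, and let all data be rational. Given $V^\star$, one can compute in deterministic polynomial time a deterministic policy that is ORBE for every initial distribution.

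**Complexity.** The overhead is $d+1$ MDP solves without uncertainty. In the setting of part 2, Suilen and Pérez (2026, Theorem 16) compute $V^\star$ exactly in polynomial time, even when $\gamma$ is given in binary. Finding an ORBE policy in that setting therefore takes polynomial time overall.

## 6 Beyond Convex Rectangular Sets

We now drop Assumption 1. In both results below, every policy has worst-case return zero, so all the difficulty lies in the tie-break. Reductions are polynomial-time Turing reductions.

### 6.1 Finite Uncertainty Sets

The robust Bellman operator does not change when each $\mathcal P_s$ is replaced by its convex hull. One might therefore expect convexity to be irrelevant to the cost of an ORBE policy as well.

**Theorem 5.** Finding an ORBE policy is NP-hard for finite $(s,a)$-rectangular uncertainty sets. This holds even if each row has at most two possible values, all transitions are deterministic, all policies are optimal robust, and the only choice is between two actions at one state.

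The convex hulls of these instances are interval MDPs, to which Theorem 4 applies.

### 6.2 Non-Rectangular Uncertainty Sets

Abate et al. suggest extending their method to non-rectangular and parametric models. This meets an obstacle even when robust optimization is trivial. *Symbolic determinant identity testing* (SDIT) asks whether a square matrix of integer affine forms has identically zero determinant. A deterministic polynomial-time algorithm for SDIT would imply circuit lower bounds (Kabanets and Impagliazzo 2004).

**Theorem 6.** SDIT reduces deterministically to finding an ORBE policy in RMDPs whose probabilities are affine in shared parameters ranging over a box. This holds even if the model is acyclic apart from $\bot$, all policies are optimal robust, and the only choice is between two actions at one state.

## 7 Related Work

ORBE policies and the use of derivatives to select them are due to Abate et al. (2026). They also show that a state's value is linear-fractional in its own rows, the one-state form of Lemma 1. The corresponding notion in robust linear optimization is Pareto robust optimality, and the use of an interior point comes from Iancu and Trichakis (2014). Selecting undominated decisions by successive maximization is classical (Blume, Brandenburger, and Dekel 1991). Our contribution is to determine which tests suffice for the nonlinear returns of an RMDP.

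Engelen et al. (2026) prove hardness results for bounding the gap between two policies and for minimizing regret, including under rectangularity. For non-rectangular sets they encode polynomials as returns, as we do in Theorem 6. Their results concern threshold problems and do not settle the cost of finding some undominated policy. Suilen and Pérez (2026) classify the complexity of the worst-case objective itself.

The reduction to a single monomial in the proof of Theorem 2 follows a strategy from identity testing (Shpilka and Volkovich 2015; Jansen, Qiao, and Sarma 2009). A related low-order phenomenon appears in Aravind et al. (2026), where principal minors of order at most four determine all others under a generic structural condition. Theorem 2 concerns ratios of determinants and needs no genericity. It relies instead on dominance and on positive visiting probabilities. The self-reductions in Theorems 5 and 6 follow Selman's (1979) argument for P-selective sets.

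## 8 Conclusion

For convex $s$-rectangular RMDPs, first derivatives at a bounded number of prescribed points cannot guarantee a best-effort policy. Second derivatives at one interior point can, and so can values at $d+1$ points. Without convexity, the tie-break alone is NP-hard.

We leave open whether the optimal number of prescribed points is $d$ or $d+1$. Also, while rules 1 and 2 of Theorem 3 hold for every initial distribution, our state-wise implementation for general $s$-rectangular sets assumes full support.

## A Proofs

### A.1 Representation of Returns

**Proof of Lemma 1.** Let $D=\det(I-\gamma P^\pi)$. It is positive because $I-\lambda P^\pi$ is nonsingular for all $\lambda\in[0,\gamma]$. By Cramer's rule, $N$ is a linear combination of determinants obtained by replacing one column with $R^\pi$. In all these matrices, $P_s$ occurs only in row $s$, and it occurs affinely. ∎

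**Proof of Lemma 2.** A transition probability that is zero at an interior point is zero throughout $\mathcal P$. Hence the set $S_\pi$ of states reachable from the support of $s_I$ under $\pi$ is the same at all interior points. Under $\pi$, no $P\in\mathcal P$ leads out of it. The function $f$ does not depend on $x_s$ for $s\notin S_\pi$, so we restrict all vectors and matrices to $S_\pi$.

Put
$$G=\big(I-\gamma(P^{(0)})^\pi\big)^{-1},\qquad V=GR^\pi,\qquad \mu^\top=s_I^\top G .$$
Every entry of $\mu$ is positive. Let $B$ be the matrix whose row $s$ is $\gamma\sum_a\pi(s,a)u_s(s,a)$. Set $h=BV$, $C=BG$ and $X=\operatorname{diag}(x)$. Near $0$,
$$f(x)=s_I^\top(I-GXB)^{-1}V=f(0)+\sum_{k\ge0}\mu^\top(XC)^kXh. \tag{1}$$
In particular, for all $s,t\in S_\pi$,
$$\partial_sf(0)=\mu_sh_s,\qquad \partial_s\partial_tf(0)=\mu_sC_{st}h_t+\mu_tC_{ts}h_s. \tag{2}$$

If $\nabla f(0)=0$, then $h=0$, and $f$ is constant by (1).

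Under the hypothesis of part 2, $h_s=0$ for all $s\ne t$. If $h=0$, we are done. Otherwise $h_t\ne0$, and (2) gives $C_{st}=0$ for all $s\ne t$. With $e_t$ the $t$-th unit vector, we get $Xh=x_th_te_t$ and $XCe_t=x_tC_{tt}e_t$. So (1) involves only $x_t$.

Since $f$ is rational, both conclusions extend beyond a neighborhood of $0$. ∎

**Proof of Lemma 3.** We use unique factorization and the fact that degrees in each variable add under multiplication. For each $t$, let $U_t$ be the set of variables that occur in the reduced form of $f|_{x_t=0}$. Fix $t$ with $|U_t|$ minimal, and write $f|_{x_t=0}=p/q$ with $p,q$ coprime.

*Step 1: factorizations.* Write $N=N_0+x_tN_1$ with $N_0,N_1$ free of $x_t$, and likewise for $D,N',D'$. Let $\omega=c\prod_{j\ne t}x_j^2$. Comparing powers of $x_t$ gives
$$N_0'D_0=N_0D_0', \tag{3}$$
$$N_1'D_0-N_0D_1'=N_1D_0'-N_0'D_1, \tag{4}$$
$$N_1'D_1-N_1D_1'=\omega. \tag{5}$$
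By (3), there are polynomials $g,\alpha,\alpha'$, with $\alpha,\alpha'$ coprime, such that
$$(N_0,D_0)=g\alpha\,(p,q),\qquad (N_0',D_0')=g\alpha'\,(p,q). \tag{6}$$
None of $g,\alpha,\alpha',q$ vanishes at the origin. By multi-affinity, no variable of $U_t$ occurs in $\alpha$ or $\alpha'$.

Substituting (6) into (4) gives
$$\alpha\,(qN_1'-pD_1')=\alpha'\,(qN_1-pD_1).$$
Since $\alpha,\alpha'$ are coprime, there is a polynomial $e$ with
$$qN_1-pD_1=e\alpha,\qquad qN_1'-pD_1'=e\alpha'. \tag{7}$$
The same equation reads $q(\alpha'N_1-\alpha N_1')=p(\alpha'D_1-\alpha D_1')$. Since $p,q$ are coprime, there is a polynomial $z$ with
$$\alpha'N_1-\alpha N_1'=zp,\qquad \alpha'D_1-\alpha D_1'=zq. \tag{8}$$
By (5), (7) and (8),
$$q\omega=(qN_1'-pD_1')D_1-(qN_1-pD_1)D_1'=e(\alpha'D_1-\alpha D_1')=ezq .$$
So $ez=\omega$, and both $e$ and $z$ are nonzero multiples of monomials. Finally, (6) and (7) give
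$$f=\frac pq+\frac{x_t\,e\,\alpha}{qD}. \tag{9}$$

*Step 2: $U_t$ is empty.* Suppose $x_j\in U_t$. Both left sides in (8) have degree at most one in $x_j$, and $x_j$ occurs in $p$ or $q$. Hence $x_j$ does not occur in $z$, and so it divides $e$. By (9), $f|_{x_j=0}=(p/q)|_{x_j=0}$. Thus $U_j\subseteq U_t\setminus\{x_j\}$, contradicting minimality. So $p$ and $q$ are constants, and $f$ is constant on $x_t=0$.

*Step 3: the derivative is constant.* By (6) and (9), $\partial_tf=e/(gq^2)$ on $x_t=0$. All other partial derivatives vanish at the origin, so $\nabla f(0)\ne0$ forces $e(0)\ne0$. Hence $e$ is constant, and $z$ has degree two in every $x_j$ with $j\ne t$.

By (8), each such $x_j$ occurs in $\alpha$ or $\alpha'$. By (6) and multi-affinity, it does not occur in $g$. So $g$ is constant, and so is $e/(gq^2)$. ∎

### A.2 Lower Bounds for Rules

**Proof of Theorem 1.** Let $m=d-1$. The parameters are $x\in[0,1]^m$ and $y\in[0,1]$. Both families contain a state $w$ that moves to a state $g$ with probability $y$. State $g$ has reward $1$, and there are no other rewards. Put $Y=V(w)=y/2$. The initial state will reach $g$ only through $w$. Every policy therefore has worst-case return zero and is optimal robust.

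Let $J=\{1,\dots,m\}\times\{0,1\}$. Define $p_x\in\Delta_J$ by $p_x(i,1)=x_i/m$ and $p_x(i,0)=(1-x_i)/m$. Given $m$ points of the cube, choose a nonzero $\lambda\in[-1,1]^m$ orthogonal to all differences of their $x$-parts. Put
$$\sigma(i,1)=\frac{1+\lambda_i}2,\qquad \sigma(i,0)=\frac{1-\lambda_i}2,\qquad z(x)=\langle p_x,\sigma\rangle\in[0,1].$$
The function $z$ is affine and nonconstant, and it takes a single value $\theta$ at the given points. Below, only exactly known rows depend on $\sigma$ and $\theta$.

*The family $\mathcal F_1$.* Let $L(z)=(8-2\theta+z)/(8-\theta)^2$, the tangent to $1/(8-z)$ at $\theta$. The initial state $q$ has actions $a$ and $b$.

- Action $c\in\{a,b\}$ moves from $q$ to the state $(c,j)$ with probability $p_x(j)$, for $j\in J$.
- State $(a,j)$ moves to $w$ with probability $1/2$ and to $q$ with probability $\sigma(j)/2$.
- State $(b,j)$ moves to $w$ with probability $4L(\sigma(j))\in[0,36/49]$.

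With $\beta=\pi(q,a)$, the value $V_\beta$ at $q$ satisfies
$$V_\beta=\beta\,\frac{Y+zV_\beta}8+(1-\beta)\,Y L(z).$$
Hence $V_1=Y/(8-z)$ and
$$V_1-V_\beta=\frac{(1-\beta)\,Y\,(z-\theta)^2}{(1-\beta z/8)(8-z)(8-\theta)^2}.$$
Every policy with $\beta<1$ is strictly dominated. The difference and its gradient vanish wherever $z=\theta$. At every other state, the difference in value is a constant multiple of this one. So all policies agree to order one at the given points.

*The family $\mathcal F_0$.* The states are $q,r,t_1,\dots,t_m$, the elements of $J$, and $w,g,\bot$. The initial state is $q$. State $t_i$ moves to $(i,1)$ with probability $x_i$ and to $(i,0)$ otherwise. State $j\in J$ moves to $r$ with probability $\sigma(j)$.

To *launch with probability $\kappa$* means to move to each $t_i$ with probability $\kappa/m$. This contributes $\kappa zV(r)/8$ to the value of the current state.

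- At $r$, action $a$ launches with probability $1/2$ and moves to $w$ with probability $1/2$. Action $b$ moves to $w$ with probability $8/(16-\theta)$.
- At $q$, action $a$ moves to $r$. Action $b$ launches with probability $4/(16-\theta)$ and moves to $w$ with probability $4(16-2\theta)/(16-\theta)^2$. These two probabilities sum to at most $8/15$.

The policies "always $a$" and "always $b$" have the values
$$V_a(r)=\frac{4Y}{16-z},\quad V_a(q)=\frac{2Y}{16-z},\qquad V_b(r)=\frac{4Y}{16-\theta},\quad V_b(q)=\frac{2Y(16-2\theta+z)}{(16-\theta)^2}.$$
The first strictly dominates the second, because
$$V_a(q)-V_b(q)=\frac{2Y(z-\theta)^2}{(16-z)(16-\theta)^2}.$$
Where $z=\theta$, the two value vectors coincide. Their common value then satisfies the Bellman equation of every action, so it is the value of every policy. ∎

**Proof of Proposition 1.** Take states $u_i,w_i$ for $0\le i\le k$, with reward $1$ at $u_0$ only. For $i\ge1$, state $u_i$ moves to $u_{i-1}$ with probability $p_i$ and to $w_{i-1}$ otherwise. State $w_i$ moves to each of these with probability $1/2$. The initial state chooses between $u_k$ and $w_k$. By induction,
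$$V(u_k)-V(w_k)=\gamma^k\prod_{i=1}^k\big(p_i-\tfrac12\big). \tag{10}$$
Normalize the values at level $i$ by dividing by $\gamma^i$, treating the initial state as level $k+1$. Each normalized value is a convex combination of those one level below.

Let $p_1\in[1/2,3/4]$. The normalized values at level $1$ are $p_1$ and $1/2$. So every policy has normalized return at least $1/2$, with equality when $p_1=1/2$. All policies are thus optimal robust.

For part 1, let $p_2\in[1/4,1/2]$ and $p_i\in[1/2,3/4]$ for $i\ge3$, all independently. By (10), choosing $u_k$ is strictly dominated. Both normalized values at level $2$ are at most $5/8$, with equality when $p_1=3/4$ and $p_2=1/2$. The two points with $p_1\in\{1/2,3/4\}$ and $p_2=\dots=p_k=1/2$ are therefore a common worst case and a common best case.

For part 2, let $p_2=\dots=p_k=\xi\in[1/4,3/4]$. Since $k-1$ is even, choosing $w_k$ is strictly dominated. The center has $\xi=1/2$.

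At each of these points, at least $k-1$ factors of (10) vanish. Only the value of the initial state depends on the policy, so all policies agree to order $k-2$. ∎

### A.3 Sound Rules and the Algorithm

Let $K=\prod_sK_s$, where each $K_s\subseteq\Delta_{A(s)}$ is nonempty and compact. We say that $\pi$ *follows* $K$ if $\pi(s)\in K_s$ for all $s\in S_\pi$.

**Lemma 4 (Pruning).** Let $P$ be an interior point and $r$ a real reward function. Let $W$ be the optimal value for $(P,r)$ with choices restricted to $K$. Let $K'_s\subseteq K_s$ be the set of maximizers in its Bellman equation. Among the policies that follow $K$, those with maximal return for $(P,r)$ are exactly those that follow $K'$. Each such policy $\pi$ has value $W$ on $S_\pi$.

*Proof.* Let $\pi$ follow $K$ and put $\mu^\top=s_I^\top(I-\gamma P^\pi)^{-1}$. Then
$$\langle s_I,W\rangle-\langle\mu,r^\pi\rangle=\sum_s\mu_s\big(W(s)-r^\pi(s)-\gamma\langle P^\pi(s),W\rangle\big).$$
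We have $\mu_s>0$ exactly on $S_\pi$. There the bracket is nonnegative, and it is zero exactly when $\pi(s)\in K'_s$. If all these brackets vanish, $W$ solves the evaluation equations of $\pi$ on the closed set $S_\pi$. ∎

**Proof of Theorem 3.** Let $\pi$ survive and let $\pi'$ dominate $\pi$. Then $\pi'\in\Pi^\star$, so the first test forces equal returns at $P^{(0)}$. This point is thus an interior minimum of $\rho^{\pi'}-\rho^\pi$. It follows that the gradients of the returns agree there, and that $\mathcal L^{\pi'}\ge\mathcal L^\pi$. For each rule, we verify a condition of Theorem 2.

*Rule 1.* By induction, $\pi'$ survives every test and ties with $\pi$. This is condition (2).

*Rule 2.* The second test forces $\mathcal L^{\pi'}=\mathcal L^\pi$. This is condition (3).

*Rule 4.* By (2), the second derivative along a frame vector at $s$ is zero if $s\notin S_\pi$, and is $2\mu_sC_{ss}h_s$ otherwise. Here $C_{ss}=\sum_tB_{st}G_{ts}=0$, because no successor of $s$ can reach $s$. So $\mathcal L$ vanishes for every policy, and condition (3) holds.

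*Rule 3.* Since the gradients agree, $\pi'$ also survives. It suffices to show that $\mathcal L$ is constant on the survivors.

Write $\Pi^\star=K$ as a product. A policy that follows $K$ has the same return function as some member of $K$. Hence $\Pi^\star$ is exactly the set of policies that follow $K$. By Lemma 4, the survivors of the first test are the policies that follow a smaller product set. On their reachable states, their values at $P^{(0)}$ agree with one vector $V$.

Consider the tests for $v_1,\dots,v_d$ in turn. Suppose $v_i$ changes the row $(s,a)$ by $v\in\mathbb R^S$, and put $\eta=\gamma\langle v,V\rangle$. For a current survivor $\tau$, let $n^\tau$ be the expected discounted number of uses of $(s,a)$ under $P^{(0)}$. If $n^\tau>0$, then $v$ is supported in $S_\tau$. By (2),
$$\partial_{v_i}\rho^\tau_{P^{(0)}}=n^\tau\eta .$$
This is the return for the reward function that pays $\eta$ at $(s,a)$ and zero elsewhere. By Lemma 4, the next survivors are again the policies that follow a product set. On their reachable states, their values for this reward agree with one vector $W$.

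For such a survivor with $n^\tau>0$, this value is $G(\cdot,s)\,\tau(s,a)\,\eta$, and $h_s=\tau(s,a)\eta$. So (2) gives
$$\partial^2_{v_i}\rho^\tau_{P^{(0)}}=2\mu_sC_{ss}h_s=2\gamma\,n^\tau\langle v,W\rangle .$$
If $n^\tau=0$, the return does not depend on this row, and the outer equality still holds. If $\eta=0$, then $W=0$. Otherwise $n^\tau=\langle s_I,W\rangle/\eta$. In both cases, the second derivative is the same for all survivors. Summing over $i$ gives condition (3). ∎

**Proof of Theorem 4.** In part 1, $\Pi^\star=\prod_sK^\star_s$ and $S_\pi=S$ for every $\pi$. By Lemma 4, Algorithm 1 implements rule 1.

For part 2, we first compute a frame. For each row polytope, linear programming yields affinely independent points $z_0,\dots,z_k$ in it that span its affine hull (Grötschel, Lovász, and Schrijver 1988). Take their barycenter $c$ and the directions $(z_j-c)/2$ for $j\ge1$. Over all rows, these give a frame $\bar P^{(0)},\dots,\bar P^{(d)}$.

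Next, let $P^\star(s,a)$ minimize $\langle\cdot,V^\star\rangle$ over the row polytope, and put
$$Q^\star(s,a)=R(s,a)+\gamma\langle P^\star(s,a),V^\star\rangle .$$
Then $V^\star(s)=\max_aQ^\star(s,a)$, so $Q^\star$ is the optimal action-value function of the MDP $P^\star$. Call an action *tight* if it attains this maximum. A policy that uses only tight actions satisfies $\mathcal T^\pi V^\star=V^\star$. It is therefore optimal robust for every initial distribution.

Let $\delta$ be the least positive gap $V^\star(s)-Q^\star(s,a)$, or $1$ if there is none. Choose a rational $\varepsilon\in(0,1)$ of polynomial bit length with
$$\frac{\varepsilon\|V^\star\|_\infty}{1-\gamma}<\frac\delta2 .$$
The points $P^{(i)}=(1-\varepsilon)P^\star+\varepsilon\bar P^{(i)}$ form a frame. The optimal action values $Q$ of the MDP $P^{(0)}$ satisfy
$$\|Q-Q^\star\|_\infty\le\gamma\|Q-Q^\star\|_\infty+\varepsilon\|V^\star\|_\infty .$$
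Hence $\|Q-Q^\star\|_\infty<\delta/2$, and every action that is optimal for $P^{(0)}$ is tight.

Run Algorithm 1 on this frame with $K_s=\Delta_{A(s)}$. Each $K_s$ remains the simplex on a subset of the actions. Each round is thus a linear program of polynomial size, and we can return a deterministic policy $\pi$. It uses only tight actions, so it is optimal robust.

The computation does not involve $s_I$. For every $s_I$, Lemma 4 shows that $\pi$ lexicographically maximizes the $d+1$ returns over all of $\Pi$. A policy that dominates $\pi$ therefore ties with it on the frame, and by Theorem 2 everywhere. ∎

### A.4 Computational Lower Bounds

**Proof of Theorem 5.** Given a directed graph and two pairs of terminals, all distinct, it is NP-complete to decide whether the pairs can be joined by vertex-disjoint paths (Fortune, Hopcroft, and Wyllie 1980). Connect the first target to the second source through a new vertex. This shows that the following problem is NP-complete: given $(H,s,m,t)$, is there a simple path from $s$ to $t$ through $m$?

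We make three changes that preserve the answer. Add the edge $s\to t$, delete the edges leaving $t$, and replace large out-degrees by binary trees. Now some path from $s$ to $t$ exists, and all out-degrees are at most two.

Given two instances $(H_i,s_i,m_i,t_i)$, $i=1,2$, build an RMDP on their disjoint union with additional states $s_0,q,\bot$.

- The initial state $s_0$ moves to $s_1$ or to $\bot$, as selected by $P$.
- Each vertex other than $t_1,t_2$ moves to an out-neighbor selected by $P$, or to $\bot$ if it has none.
- State $t_1$ moves to $s_2$, and $t_2$ moves to $q$.
- At $q$, action $a_i$ moves to $s_i$, for $i=1,2$.
- States $m_1$ and $m_2$ have reward $1$.

Every policy has worst-case return zero. Fix $P$. If the run never reaches $q$, all policies tie. Otherwise it follows a simple path from $s_i$ to $t_i$ in each $H_i$, since a repeated vertex would trap it in a cycle. Every pair of such paths arises from some $P$.

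In this case, let $r_i$ be the discounted reward of the round trip from $q$ that starts with $a_i$, and let $g_i<1$ be its total discount. With $\beta=\pi(q,a_1)$, the return is a strictly increasing affine function of
$$V(q)=\frac{\beta r_1+(1-\beta)r_2}{1-\beta g_1-(1-\beta)g_2}.$$
This is monotone in $\beta$, and strictly so if its values at $0$ and $1$ differ.

- If the paths visit neither $m_1$ nor $m_2$, then $V(q)=0$.
- If they visit only $m_1$, then $r_1>0=r_2$, and $V(q)$ strictly increases.
- If they visit only $m_2$, then $r_1=\gamma^kr_2>0$ and $g_1=\gamma^kg_2$ for some $k\ge1$. So $V(q)$ strictly decreases.

Hence, if $H_i$ is the only yes-instance of the two, the only ORBE policy plays $a_i$.

To decide satisfiability of a formula, fix its first variable in both ways and translate the two restrictions into $H_1$ and $H_2$. Find an ORBE policy, and keep the restriction whose action has the larger probability, breaking ties arbitrarily. If the formula is satisfiable, so is the kept restriction. Repeat for all variables and evaluate the resulting assignment. ∎

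**Proof of Theorem 6.** An *algebraic branching program* is a layered directed acyclic graph whose edges $e$ carry affine labels $\ell_e(\xi)$. It computes the sum, over all paths from its source to its target, of the products of the labels. Such a program for the determinant can be built in polynomial time (Mahajan and Vinay 1997). Given two symbolic matrices $A_1,A_2$ of equal size, series and parallel composition therefore give a program, of some length $L$, for
$$F=(\det A_1)^2-(\det A_2)^2 .$$

Let each parameter $\xi_j$ range over $[-1,1]$. Let the integer $b\ge1$ bound all $|\ell_e|$ on this box, and let $M$ bound the out-degrees. Create states $(v,+)$ and $(v,-)$ for each node $v$. For each edge $e=(v,w)$, state $(v,\pm)$ moves
$$\text{to }(w,\pm)\text{ with probability }\frac{b+\ell_e}{2bM},\qquad\text{to }(w,\mp)\text{ with probability }\frac{b-\ell_e}{2bM}.$$
The only reward is $1$ at $(\text{target},+)$. The differences $\delta(v)=V(v,+)-V(v,-)$ satisfy $\delta(\text{target})=1$ and, at all other nodes,
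$$\delta(v)=\frac{\gamma}{bM}\sum_{e=(v,w)}\ell_e\,\delta(w).$$
So $\delta(\text{source})=(\gamma/(bM))^LF$.

Add a state $q$ whose actions $a_1$ and $a_2$ move to $(\text{source},+)$ and $(\text{source},-)$, respectively. A new initial state moves to $q$ with probability $y\in[0,1]$, so all policies are optimal robust. A nonzero polynomial is nonzero somewhere on the box. Hence, if $\det A_i$ is the only nonzero polynomial of the two, the only ORBE policy plays $a_i$. One query thus selects from two matrices one with nonzero determinant, whenever there is one.

Now let $A$ be an $n\times n$ symbolic matrix. Its determinant has degree at most $n$. If it is nonzero, it stays nonzero under one of the substitutions $\xi_1\in\{0,\dots,n\}$, and $n$ pairwise selections find such a substitution. Repeat for every variable. The resulting integer matrix has polynomial bit length, and it is nonsingular exactly when $\det A$ is not identically zero. ∎
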